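# Sharp Sampling Thresholds for Fixed-Time Consensus of Linear Multi-Agent Systems Over Directed Graphs With Gaussian Measurement Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note determines which sampling schedules allow exact consensus at a prescribed time when the only data are relative outputs with independent Gaussian errors of fixed variance. The agents are identical, linear, controllable and observable, and the fixed directed graph has a spanning tree. The sampling instants are deterministic and accumulate at the deadline with nonincreasing gaps. An explicit test on the schedule is given for each of three goals: consensus, consensus with finite energy, and consensus with vanishing inputs. If the test holds, one linear distributed protocol, which uses no messages and no global knowledge of the graph, succeeds almost surely from every initial state. If it fails, every controller, even a centralized one, fails almost surely from almost every initial state. In particular, the inverse-square schedule of Zhao, Liu and Chen never allows finite energy under this noise, and it allows consensus only for fully actuated and fully measured agents. The thresholds are evaluated for spacecraft formations governed by Hill's equations.

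## I. Introduction

Many coordination tasks, such as spacecraft rendezvous and formation acquisition, require a group of agents to agree at a time $T$ fixed in advance. Zhao, Liu and Chen [1] solved this problem for general linear agents over directed graphs by motion planning; see also [2] and the extension to affine formations in [3]. Their agents sample relative states at instants with gaps $6T/(\pi k)^2$ and make a minimum-energy move towards the local average in each gap. The measurements are exact, and infinitely many of them are taken before $T$. This last feature suggests a question. Infinitely many samples could average out measurement noise completely, but the later a correction is learned, the more violent it must be. Can consensus at $T$ remain exact under noise that does not decay, and for which sampling schedules?

Earlier work treats parts of this question. Prescribed-time controllers with singular gains were introduced in [4], and a class of them was shown in [5] to be fragile under small deterministic measurement errors. Sampling instants that accumulate at the deadline were studied in [6] for an uncertain scalar plant with exact measurements. Converse bounds on gain growth were obtained in [7], which lists input energy and measurement noise as open directions. Under additive random noise, consensus is usually obtained asymptotically by stochastic approximation [8]–[10]. The closest result in spirit comes from mathematical finance. Bank, Soner and Voß [11, Lemma 5.4] proved that a scalar integrator can reach a square-integrable random target $\Xi_T$ with finite expected energy if and only if $\int_0^T(T-t)^{-1}\,d\,\mathbb E[\Xi_t^2]<\infty$, where $\Xi_t$ is the conditional mean of the target at time $t$. There the flow of information is given, and there is one decision maker. In a network without messages, information travels only through the motion of the agents.

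This note answers the question for all schedules with nonincreasing gaps. Firstly, necessary and sufficient conditions are found for three goals, and in each case there is a dichotomy between probability one and probability zero. Secondly, a distributed protocol designed without knowledge of the graph is shown to attain the same thresholds as the best centralized controller. Finally, for power-law schedules the critical exponents are expressed through one integer $\kappa$. It records the relative position of the controllability and observability subspaces and is not determined by the two classical indices. The minimum-energy move and the averaging weights used below are those of [1], and the use of averaging gains against noise follows [8], [9].

*Notations:* $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\mathbf 1$ is the vector of ones. We write $f\lesssim g$ if $f$ is at most a constant times $g$, and $f\asymp g$ if also $g\lesssim f$. Constants never depend on time or on the running indices. "Almost surely" is abbreviated to a.s.

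## II. Notation and Preliminaries

Let $\mathcal G$ be a directed graph on $N\ge2$ agents, without self-loops. The set of agents sensed by agent $i$ is $\mathcal N_i$, and edges point from these agents to $i$. With $\mathcal L$ the Laplacian, the averaging matrix of [1] is
$$P=I-\operatorname{diag}\Big(\frac1{|\mathcal N_i|+1}\Big)\mathcal L .$$

Let $(A,B,C)$ be a controllable and observable triple with state dimension $n$. Define $\mathcal R_0=\{0\}$, $\mathcal U_0=\mathbb R^n$ and
$$\mathcal R_r=\operatorname{im}[B,AB,\dots,A^{r-1}B],\qquad \mathcal U_\ell=\bigcap_{0\le q<\ell}\ker CA^q .$$
Any two chains of subspaces have a common adapted basis. To obtain one, choose for each $(r,\ell)$ a basis of a complement of $\mathcal R_{r-1}\cap\mathcal U_\ell+\mathcal R_r\cap\mathcal U_{\ell+1}$ in $\mathcal R_r\cap\mathcal U_\ell$. This gives a basis $v_1,\dots,v_n$ and integers $r_a\ge1$, $\ell_a\ge0$ such that
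$$\mathcal R_r=\operatorname{span}\{v_a:r_a\le r\},\qquad \mathcal U_\ell=\operatorname{span}\{v_a:\ell_a\ge\ell\}.$$

Call $(r_a,\ell_a)$ the *type* of $v_a$. It takes $r_a$ integrations of the input to move in this direction and $\ell_a$ differentiations of the output to see it. The types do not depend on the choices made, because the number of $a$ with $r_a\le r$ and $\ell_a<\ell$ is the rank of the Hankel matrix $[CA^{q+q'}B]_{0\le q<\ell,\,0\le q'<r}$. Put
$$\nu=\max_a r_a,\qquad \mu=1+\max_a\ell_a,\qquad \kappa=\max_a(r_a+\ell_a).$$
Here $\nu$ and $\mu$ are the controllability and observability indices.

From now on, coordinates are chosen so that $v_1,\dots,v_n$ is the standard basis. Since $A\mathcal R_r\subset\mathcal R_{r+1}$ and $A\mathcal U_{\ell+1}\subset\mathcal U_\ell$,
$$\begin{aligned}
v_a^TA^qB&=0&&\text{for }q<r_a-1,\\
CA^qv_a&=0&&\text{for }q<\ell_a,\\
v_a^TA^qv_{a'}&=0&&\text{for }q<\max\{r_a-r_{a'},\ \ell_{a'}-\ell_a\}.
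\end{aligned}\tag{1}$$

## III. Fixed-Time Consensus From Noisy Samples Over Directed Graphs

Consider the agents and measurements
$$\dot x_i=Ax_i+Bu_i,\qquad y_{ij}(k)=C\big(x_i(t_k)-x_j(t_k)\big)+\sigma w_{ij}(k),\quad j\in\mathcal N_i, \tag{2}$$
where $0=t_0<t_1<\cdots$ is a deterministic sequence with limit $T<\infty$.

**Assumption 1.** The graph $\mathcal G$ is fixed and contains a directed spanning tree.

**Assumption 2.** The triple $(A,B,C)$ is controllable and observable, $\sigma>0$, and the $w_{ij}(k)$ are independent standard Gaussian vectors.

**Assumption 3.** The gaps $t_{k+1}-t_k$ are nonincreasing.

**Lemma 1.** Under Assumption 1, there is a vector $\xi$ with $\xi^TP=\xi^T$ and $\xi^T\mathbf 1=1$. There are also $\rho\in(0,1)$ and a Euclidean seminorm $|\cdot|_*$ with kernel $\mathbb R\mathbf 1$ such that $|P\zeta|_*\le\rho|\zeta|_*$ for all $\zeta$.

**Proof:** A stochastic matrix with positive diagonal whose graph has a spanning tree has $1$ as a simple eigenvalue, and its other eigenvalues lie in the open unit disc [12]. This gives $\xi$. Take $\rho<1$ larger than the moduli of the other eigenvalues, and set $|\zeta|_*^2=\sum_{q\ge0}\rho^{-2q}\|P^q(I-\mathbf 1\xi^T)\zeta\|^2$. ∎

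A *controller* is a measurable rule that produces inputs $u_i(t)$, locally integrable on $[0,T)$, from all measurements with $t_k\le t$ and an independent random seed. It may be nonlinear and may depend on $\mathcal G$ and $\sigma$, but it has no other access to the states. A *distributed protocol* is a controller in which $u_i$ uses only the $y_{ij}$ with $j\in\mathcal N_i$.

**Definition 1.** A trajectory achieves

- **(G1)** *fixed-time consensus* if the limits $x_i(T^-)$ exist and coincide;
- **(G2)** *consensus with finite energy* if (G1) holds and $\int_0^T\|u_i\|^2dt<\infty$ for all $i$;
- **(G3)** *consensus with vanishing inputs* if (G1) holds and $u_i(t)\to0$ as $t\uparrow T$ for all $i$.

In each case, zero inputs keep the states equal after $T$.

The schedule enters through the following quantities. Let $\delta_p=2^{-p}T$, and let $c_p$ be the number of sampling instants in the *block* $I_p=[T-\delta_p,T-\delta_{p+1})$, $p\ge0$. Define
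$$J_\ell(p)=1+\sum_{t_k<T-\delta_p}(T-t_k)^{2\ell}.$$
For an integer $b\ge1$, let $\mathsf T(b,\ell)$ be the condition
$$\sum_p\exp\big(-\varepsilon\,\delta_p^{2b}J_\ell(p)\big)<\infty\quad\text{for every }\varepsilon>0,$$
and let $\mathsf T(0,\ell)$ be the condition $J_\ell(p)\to\infty$. The tests for the three goals are:

- **(S1)** $\mathsf T(r_a-1,\ell_a)$ holds for every $a$.
- **(S2)** $\sum_p\delta_p^{1-2r_a}/J_{\ell_a}(p)<\infty$ for every $a$.
- **(S3)** $\mathsf T(r_a,\ell_a)$ holds for every $a$.

The protocol acts on the predicted terminal states
$$z_i(t)=e^{A(T-t)}x_i(t),\qquad \dot z_i=e^{A(T-t)}Bu_i .$$
Its basic unit is a *round*, specified by a starting time $t$, a half-length $h$, a coordinate $a$ and a gain $\gamma$. In the first half, $[t,t+h]$, all inputs are zero. Agent $i$ then forms the least-squares estimates of $z_i-z_j$,
$$\hat z_{ij}=H^{-1}\sum_{t_k\in[t,t+h]}C_k^Ty_{ij}(k),\qquad H=\sum_{t_k\in[t,t+h]}C_k^TC_k,\qquad C_k=Ce^{-A(T-t_k)}. \tag{3}$$
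In the second half it applies the minimum-energy input
$$u_i(\tau)=B^Te^{A^T(T-\tau)}W^{-1}v_a\Delta_i,\qquad \Delta_i=-\frac{\gamma}{|\mathcal N_i|+1}\sum_{j\in\mathcal N_i}v_a^T\hat z_{ij}, \tag{4}$$
where $W$ is the integral of $e^{A(T-\tau)}BB^Te^{A^T(T-\tau)}$ over that half. The round changes $z_i$ by exactly $v_a\Delta_i$.

The rounds are arranged using an index $p_*\ge1$ and nondecreasing positive integers $m_p\to\infty$, which are chosen in the proof of Theorem 1. Each block $I_p$ with $p\ge p_*$ is cut into $n$ equal *slots*, one for each coordinate. In slot $a$, write $J=J_{\ell_a}$ and set
$$\begin{gathered}
L=\Big\lceil\log_2\frac{J(p)}{J(p-1)}\Big\rceil,\qquad Q_s=\min\{2^sJ(p-1),J(p)\},\qquad \gamma_s=1-\frac{Q_{s-1}}{Q_s},\\
\lambda_s=\min\{s,L+1-s\},\qquad h_s=\frac{\delta_p}{16\,n\,m_p\lambda_s^2}.
\end{gathered}\tag{5}$$
The slot contains *stages* $s=1,\dots,L$. Stage $s$ consists of $m_p$ consecutive rounds with coordinate $a$, half-length $h_s$ and gain $\gamma_s\in(0,1/2]$. The stages fit in the slot because $\sum_s\lambda_s^{-2}<4$. Outside the rounds, all inputs are zero.

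Two lemmas are needed before the main result. The first bounds the cost and the accuracy of one round. Its proof uses the familiar rescaling of small-time Gramians; see [13], [14].

**Lemma 2.** There is $\eta_0\in(0,1)$ such that the following holds for every $\delta\le T$ and every interval $[t,t+h]\subset[T-\delta,T)$ with $h>0$. All constants, including $\eta_0$, depend only on $(A,B,C,T)$.

(i) If (4) is applied on this interval, then $\|u_i(\tau)\|\lesssim(\delta/h)^\nu\delta^{-r_a}|\Delta_i|$.

(ii) If $g\le\eta_0h$ and every half-open subinterval of length $g$ contains a sampling instant, then $H$ in (3) is invertible and
$$(H^{-1})_{aa}\lesssim(g/\delta)(\delta/h)^{2\mu-1}\delta^{-2\ell_a}.$$

**Proof:** Let $R_h=\operatorname{diag}(h^{-r_a})$ and $O_h=\operatorname{diag}(h^{\ell_a})$. The last line of (1) gives
$$\|R_\delta e^{A\tau}R_\delta^{-1}\|+\|O_\delta e^{A\tau}O_\delta^{-1}\|\lesssim1\qquad(|\tau|\le\delta\le T). \tag{6}$$
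By the first two lines of (1), the matrices
$$\Theta_h(\tau)=hR_he^{Ah\tau}B,\qquad \Psi_h(\tau)=Ce^{Ah\tau}O_h^{-1}$$
extend analytically to $h=0$. Row $a$ of $\Theta_0$ is $v_a^TA^{r_a-1}B\,\tau^{r_a-1}/(r_a-1)!$, and column $a$ of $\Psi_0$ is $CA^{\ell_a}v_a\,\tau^{\ell_a}/\ell_a!$.

These rows are linearly independent functions of $\tau$, and so are these columns. It suffices to check each power of $\tau$ separately. A combination of the $v_a^T$ with $r_a=r$ that annihilates $A^{r-1}B$ annihilates all of $\mathcal R_r$, so it is zero. A combination of the $v_a$ with $\ell_a=\ell$ that is annihilated by $CA^\ell$ lies in $\mathcal U_{\ell+1}$, so it is zero. For $h>0$, independence follows from controllability and observability. By compactness,
$$\Gamma_h=\int_0^1\Theta_h\Theta_h^Td\tau\quad\text{and}\quad\int_0^1\Psi_h^T\Psi_h\,d\tau$$
are uniformly positive definite for $h\in[0,T]$.

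For (i), put $F=e^{A(T-t-h)}$. Then $W=h^{-1}FR_h^{-1}\Gamma_hR_h^{-1}F^T$, and hence
$$u_i(t+h-h\tau)=\Theta_h(\tau)^T\Gamma_h^{-1}R_hF^{-1}v_a\Delta_i .$$
By (6), $\|R_hF^{-1}v_a\|\le(\delta/h)^\nu\|R_\delta F^{-1}v_a\|\lesssim(\delta/h)^\nu\delta^{-r_a}$.

For (ii), take $z\in\mathbb R^n$ and $x=e^{-A(T-t)}z$. Then $z^THz$ is the sum of $f(\tau)=\|\Psi_h(\tau)O_hx\|^2$ over the points $\tau=(t_k-t)/h\in[0,1]$. The integral of $f$ over $[0,1]$ is $\gtrsim\|O_hx\|^2$, and its Lipschitz constant is $\lesssim\|O_hx\|^2$. Cut $[0,1)$ into $\lfloor h/g\rfloor$ equal cells, each of which contains one of these points. For $\eta_0$ small enough, comparing the Riemann sum with the integral gives
$$z^THz\gtrsim\frac hg\|O_hx\|^2\ge\frac hg\Big(\frac h\delta\Big)^{2\mu-2}\|O_\delta x\|^2\gtrsim\frac hg\Big(\frac h\delta\Big)^{2\mu-2}\|O_\delta z\|^2,$$
where the last step uses (6). Inverting this matrix inequality proves (ii). ∎

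The second lemma limits how fast any estimator can converge, even on an event of small probability. Part (ii) uses the argument known as Jeulin's lemma [15].

**Lemma 3.** Let $\theta$ be standard Gaussian. Let $\mathcal F_0\subset\mathcal F_1\subset\cdots$ each be generated by a random seed and finitely many observations $\phi_q\theta+w_q$. Here the $\phi_q$ are deterministic, the $w_q$ are standard Gaussian, and $\theta$, the seed and all $w_q$ are independent. Put $\Sigma_p=(1+\sum\phi_q^2)^{-1}$, with the sum over the observations generating $\mathcal F_p$. Let $\hat\theta_p$ be $\mathcal F_p$-measurable and $\tilde\theta_p=\theta-\hat\theta_p$.

(i) If $\tilde\theta_p\to0$ with positive probability, then $\Sigma_p\to0$.

(ii) If $\psi_p\ge0$ are constants and $\sum_p\psi_p\tilde\theta_p^2<\infty$ with positive probability, then $\sum_p\psi_p\Sigma_p<\infty$.

(iii) If $b\ge1$ and $\tilde\theta_p=o(\delta_p^b)$ with positive probability, then $\sum_p\exp(-\varepsilon\delta_p^{2b}/\Sigma_p)<\infty$ for every $\varepsilon>0$.

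**Proof:** Given $\mathcal F_p$, the variable $\theta$ is Gaussian with mean $\bar\theta_p=\mathbb E[\theta|\mathcal F_p]$ and variance $\Sigma_p$. Therefore
$$\mathbb P\big(|\tilde\theta_p|\le x\sqrt{\Sigma_p}\big)\le x\qquad(x>0). \tag{7}$$

(i) If $\Sigma_p\ge\Sigma>0$ for all $p$, then $\mathbb P(\tilde\theta_p\to0)\le\liminf_p\mathbb P(|\tilde\theta_p|\le x\sqrt\Sigma)\le x$ for every $x>0$.

(ii) Choose $M$ so that $\Omega=\{\sum_p\psi_p\tilde\theta_p^2\le M\}$ has probability $2x>0$. By (7), $\mathbb E[1_\Omega\tilde\theta_p^2]\ge x^3\Sigma_p$. Hence $x^3\sum_p\psi_p\Sigma_p\le M$.

(iii) By (i) and martingale convergence, $\bar\theta_p\to\theta$ a.s. Fix $\eta>0$. For some $p'$, the event
$$\Omega=\{|\tilde\theta_p|\le\eta\delta_p^b\text{ for all }p\ge p'\}$$
has positive probability. Up to a null set it belongs to $\sigma(\bigcup_p\mathcal F_p)$, so Lévy's zero-one law gives $\mathbb P(\Omega|\mathcal F_p)\to1$ a.s. on $\Omega$. Thus, on $\Omega$ and for large $p$, the interval with center $\hat\theta_p$ and radius $\eta\delta_p^b$ has posterior mass above $1/2$. It must then contain the posterior median $\bar\theta_p$. Consequently $|\theta-\bar\theta_p|\le2\eta\delta_p^b$ for all large $p$, a.s. on $\Omega$.

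The increments $\chi_p=\bar\theta_{p+1}-\bar\theta_p$ are jointly Gaussian martingale differences, so they are independent. On $\Omega$ they eventually satisfy $|\chi_p|\le3\eta\delta_p^b$. By the second Borel–Cantelli lemma, the numbers $\pi_p=\mathbb P(|\chi_p|>3\eta\delta_p^b)<1$ are summable. Log-concavity of the Gaussian tail gives $\mathbb P(|\chi_p|>3q\eta\delta_p^b)\le\pi_p^q$ for $q\ge1$. Now
$$\theta-\bar\theta_p=\sum_{q\ge1}\chi_{p+q-1},\qquad \sum_{q\ge1}3q\eta\,\delta_{p+q-1}^b\le12\eta\delta_p^b .$$
A union bound therefore yields
$$\sum_p\mathbb P\big(|\theta-\bar\theta_p|>12\eta\delta_p^b\big)\le\sum_p\sum_{q\ge1}\pi_{p+q-1}^q\le\sum_p\frac{\pi_p}{1-\pi_p}<\infty .$$
Since $\theta-\bar\theta_p$ is centered Gaussian with variance $\Sigma_p$, the $p$th term on the left is $\gtrsim\exp(-144\eta^2\delta_p^{2b}/\Sigma_p)$. As $\eta$ is arbitrary, (iii) follows. ∎

The main result can now be stated.

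**Theorem 1.** Suppose that Assumptions 1–3 hold. Fix one of the goals (G1)–(G3) and the corresponding test (S1)–(S3).

(a) If the test holds, then $p_*$ and $(m_p)$ can be chosen so that the linear distributed protocol (3)–(5) achieves the goal a.s. from every initial state. For (G1) with $\operatorname{rank}B=n$, the variant in Step 5 below is used. The choice depends only on the goal, $(A,B,C)$ and the schedule, and not on $\mathcal G$, $N$ or $\sigma$. For (G2), the expected energy is also finite.

(b) If the test fails, then every controller achieves the goal with probability zero from Lebesgue-almost every initial state in $\mathbb R^{nN}$. This part does not need Assumption 3.

**Proof:** We first prove (b). Fix a controller and a coordinate $a$ for which the test fails, and write $(r,\ell)=(r_a,\ell_a)$. Fix vectors $z_i^0$, and take
$$z_1(0)=z_1^0+\theta v_a,\qquad z_i(0)=z_i^0\quad(i\ge2),$$
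where $\theta$ is standard Gaussian and independent of the noise and the seed. By Fubini's theorem, it suffices to show that the goal has probability zero for every choice of the $z_i^0$.

Apart from terms determined by the $z_i^0$ and by earlier inputs, $y_{ij}(k)$ equals
$$(1_{i=1}-1_{j=1})\,\theta\,C_kv_a+\sigma w_{ij}(k).$$
Let $\mathcal F_p$ be generated by the seed and these variables for $t_k<T-\delta_p$. By induction on $k$, all inputs before time $T-\delta_p$ are $\mathcal F_p$-measurable. Hence
$$\tilde\theta_p:=v_a^T(z_1-z_2)(T-\delta_p)$$
is $\theta$ minus an $\mathcal F_p$-measurable variable, and Lemma 3 applies. By (1), $\|C_kv_a\|\lesssim(T-t_k)^\ell$ and $\|v_a^Te^{A(T-t)}B\|\lesssim(T-t)^{r-1}$. Therefore
$$\frac1{\Sigma_p}\lesssim J_\ell(p),\qquad |\tilde\theta_{p+1}-\tilde\theta_p|\lesssim\delta_p^{r-1}\int_{I_p}\|u_1-u_2\|\,dt. \tag{8}$$

On a trajectory that achieves (G1), $x=x_1-x_2$ tends to zero. By (1), $\frac d{dt}v_a^TA^qx=v_a^TA^{q+1}x$ for $q<r-1$. Integrating backwards from $T$, and using downward induction on $q$, gives
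$$v_a^TA^qx(t)=o\big((T-t)^{r-1-q}\big)\qquad(0\le q\le r-1).$$
The power series of $e^{A(T-t)}$ then shows that $\tilde\theta_p=o(\delta_p^{r-1})$.

On a trajectory that achieves (G2), the numbers $U_p=(\int_{I_p}\|u_1-u_2\|^2dt)^{1/2}$ are square summable. From $\tilde\theta_p\to0$, (8) and the Cauchy–Schwarz inequality,
$$\delta_p^{1/2-r}|\tilde\theta_p|\lesssim\sum_{q\ge0}2^{-q/2}U_{p+q}.$$
Young's convolution inequality gives $\sum_p\delta_p^{1-2r}\tilde\theta_p^2<\infty$.

On a trajectory that achieves (G3), (8) and $\tilde\theta_p\to0$ give $\tilde\theta_p=o(\delta_p^r)$.

If the goal had positive probability, Lemma 3 and the first bound in (8) would in each case show that coordinate $a$ passes the test. This contradiction proves (b).

We now prove (a) in five steps. Each test implies $J_{\ell_a}(p)\to\infty$ for all $a$. The goal (G1) with $\nu=1$ is left to Step 5. Put $b_a=r_a-1$ for (G1) and $b_a=r_a$ for (G3), and let
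$$K=\nu+\mu+1,\qquad D_{a,p}=\frac1{J_{\ell_a}(p-1)}-\frac1{J_{\ell_a}(p)}.$$

*Step 1: choice of the parameters.* Let $S_p=J_0(p)-1$ be the number of samples before $T-\delta_p$. Since $J_\ell\lesssim J_0$, the test implies $\delta_pS_p\to\infty$. The first $S_p-1$ gaps sum to less than $T$, so by Assumption 3 every later gap is at most $T/(S_p-1)$. As $I_p$ has length $\delta_p/2$, it follows that $c_p\to\infty$.

We choose $m_p\uparrow\infty$ so slowly that $m_p^2\le c_{p-1}$ and, for all $a$,
$$\sum_pm_p^{2K}D_{a,p}<\infty, \tag{9}$$
$$\sum_p\frac{m_p^{2K}\delta_p^{1-2r_a}}{J_{\ell_a}(p-1)}<\infty\qquad\text{for (G2)}, \tag{10}$$
$$\sum_p\exp\Big(-\frac{\delta_p^{2b_a}J_{\ell_a}(p-1)}{m_p^{2K+1}}\Big)<\infty\qquad\text{for (G1) or (G3), when }b_a\ge1. \tag{11}$$
To see that this is possible, let $F_p(m)$ be the sum of the $p$th terms of the required series with $m_p$ replaced by $m$, plus the indicator of $c_{p-1}<m^2$. For fixed $m$ we have $\sum_pF_p(m)<\infty$, by telescoping in (9) and by the test in (10) or (11). Pick $p_1<p_2<\cdots$ with $\sum_{p\ge p_m}F_p(m)\le2^{-m}$, and set $m_p=m$ for $p_m\le p<p_{m+1}$.

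The block $I_{p-1}$ has length $\delta_p$. Once $c_{p-1}\ge2$, Assumption 3 bounds every gap that meets $I_p$ by $g_p=2\delta_p/c_{p-1}$. In slot $a$,
$$d:=J(p)-J(p-1)\le c_{p-1}(2\delta_p)^{2\ell_a}. \tag{12}$$
Thus $L\lesssim1+\log c_{p-1}$, and $g_p/h_s\lesssim(1+\log c_{p-1})^2/\sqrt{c_{p-1}}\to0$. Fix $p_*\ge p_1$ so large that Lemma 2(ii) applies to all rounds, with $\delta=\delta_p$ and $g=g_p$. None of these choices involves $\mathcal G$, $N$ or $\sigma$. From here on, constants may depend on the graph, $\sigma$, the schedule and the initial state.

*Step 2: second moments.* Fix $a$, and let $\zeta\in\mathbb R^N$ collect the $a$th coordinates of the $z_i$ at the start of a round in slot $a$. Completed rounds in other slots do not change these coordinates. A round of stage $s$ gives
$$\zeta^+=\zeta+\Delta,\qquad \Delta=-\gamma_s\big((I-P)\zeta+\omega\big),$$
where $\omega$ is centered, Gaussian and independent of the past.

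We have $\gamma_sQ_s=Q_s-Q_{s-1}\le2^{s-L+1}d$. This is clear for $L=1$. For $L\ge2$ it follows from $Q_s-Q_{s-1}\le2^{s-1}J(p-1)$ and $d\ge2^{L-2}J(p-1)$. Using Lemma 2(ii), (12) and $\lambda_s\le L+1-s$, we obtain
$$\mathbb E\|\omega\|^2\lesssim\frac{(m_p\lambda_s^2)^{2\mu-1}}d\lesssim\frac{m_p^{2\mu-1}}{\gamma_sQ_s}.$$
By Lemma 1, the matrix $(1-\gamma_s)I+\gamma_sP$ contracts $|\cdot|_*$ by the factor $1-(1-\rho)\gamma_s$. So, for a constant $K_1$,
$$\mathbb E\big[|\zeta^+|_*^2\,\big|\,\text{past}\big]\le e^{-(1-\rho)\gamma_s}|\zeta|_*^2+K_1m_p^{2\mu-1}\frac{\gamma_s}{Q_s}. \tag{13}$$

Let $V_s$ be the value of $\mathbb E|\zeta|_*^2$ after stage $s$, and $V_0$ its value at the start of the slot. For $\gamma\in[0,1/2]$ we have $e^{-3\gamma}/(1-\gamma)\le1-\gamma/2$. Once $(1-\rho)m_p\ge3$, applying (13) $m_p$ times therefore gives
$$Q_sV_s\le\Big(1-\frac{\gamma_s}2\Big)Q_{s-1}V_{s-1}+K_1m_p^{2\mu}\gamma_s\le\max\{Q_{s-1}V_{s-1},\,2K_1m_p^{2\mu}\}.$$
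This applies to all but finitely many stages. The value $Q_LV_L$ in one block is $Q_0V_0$ in the next, and $m_p$ is nondecreasing. Hence $Q_sV_s\lesssim m_p^{2\mu}$. By (13), $Q_s\le2Q_{s-1}$ and $\|(I-P)\zeta\|\lesssim|\zeta|_*$, every round of stage $s$ satisfies
$$\mathbb E|\zeta|_*^2\lesssim\frac{m_p^{2\mu}}{Q_s},\qquad \mathbb E\|\Delta\|^2\lesssim m_p^{2\mu}\frac{\gamma_s}{Q_s}\le m_p^{2\mu}\,2^{2-s}D_{a,p}. \tag{14}$$
For the last inequality, note that $\gamma_s/Q_s\le1/Q_{s-1}-1/Q_s$. If $L=1$, the right side equals $D_{a,p}$. If $L\ge2$, it is at most $2^{1-s}/J(p-1)$, and $1/J(p-1)\le2D_{a,p}$.

*Step 3: convergence at the ends of the rounds.* By (9) and (14), the additive terms in (13) are summable over all rounds. Adding the tail of this sum to $|\zeta|_*^2$ gives a nonnegative supermartingale, so $|\zeta|_*^2$ converges a.s. Its limit is zero by Fatou's lemma, because $J(p)\to\infty$ implies
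$$\mathbb E|\zeta|_*^2\lesssim\frac{m_p^{2\mu}}{J(p-1)}\le\sum_{q\ge p}m_q^{2\mu}D_{a,q}\to0 .$$
Also, $\xi^T\zeta$ is a martingale, and its increments $\xi^T\Delta$ have summable variances by (9) and (14). It therefore converges a.s. This holds for every $a$, so along the ends of the rounds all $z_i$ converge a.s. to a common vector.

*Step 4: the inputs and the motion inside the rounds.* Let $M_{a,p}$ be the sum of $(m_ps^2)^\nu\|\Delta\|$ over all rounds in slot $a$ of block $I_p$. By Lemma 2(i) and $\lambda_s\le s$,
$$\|u_i(t)\|\lesssim\delta_p^{-r_a}M_{a,p}\quad\text{throughout this slot}. \tag{15}$$
The protocol is linear, so each $\Delta$ is Gaussian and $(\mathbb E\|\Delta\|^q)^{1/q}\lesssim\sqrt q\,(\mathbb E\|\Delta\|^2)^{1/2}$ for real $q\ge1$. Minkowski's inequality, (14) and $\sum_ss^{2\nu}2^{-s/2}<\infty$ yield
$$(\mathbb EM_{a,p}^q)^{1/q}\lesssim\sqrt q\;m_p^K\sqrt{D_{a,p}}\qquad(q\ge1). \tag{16}$$
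Apply Markov's inequality, optimize over $q$, and use $D_{a,p}\le1/J_{\ell_a}(p-1)$. For a constant $K_2>0$ and all $\eta>0$, this gives
$$\mathbb P\big(M_{a,p}>\eta\delta_p^{b_a}\big)\le\exp\Big(1-\frac{\eta^2\delta_p^{2b_a}J_{\ell_a}(p-1)}{K_2m_p^{2K}}\Big).$$
When $b_a\ge1$, these probabilities are summable by (11), since $m_p\to\infty$. When $b_a=0$, (9) and (16) give $\sum_p\mathbb EM_{a,p}^2<\infty$. In both cases $M_{a,p}=o(\delta_p^{b_a})$ a.s.

For (G1) and (G3), (15) now shows that $z_i$ varies by at most $O(\delta_p^{1-r_a}M_{a,p})=o(1)$ within a slot. With Step 3, this proves that the $z_i(t)$, and hence the $x_i(t)$, have a common limit as $t\uparrow T$. For (G3), (15) also gives $u_i(t)\to0$.

For (G2), (10), (15) and (16) give
$$\mathbb E\int_0^T\|u_i\|^2dt\lesssim\sum_{a,p}\delta_p^{1-2r_a}m_p^{2K}D_{a,p}<\infty .$$
So $u_i$ is a.s. integrable and $z_i(T^-)$ exists. These limits coincide by Step 3.

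*Step 5: the goal (G1) with $\nu=1$.* Here $c_p$ need not tend to infinity. If $\mu\ge2$, recompute every $J_\ell$ using only the samples in blocks with $c_p\ge p+2$. This lowers $J_{\mu-1}$ by at most $\sum_p(p+2)\delta_p^{2\mu-2}<\infty$. Since $J_{\mu-1}\lesssim J_\ell$ for $\ell\le\mu-1$, every $J_{\ell_a}$ still diverges. A block that follows a discarded block has $L=0$ and contains no rounds. Along the remaining blocks $c_{p-1}\to\infty$, and Steps 1–4 apply with the condition $m_p^2\le c_{p-1}$ imposed only on those blocks.

If $\mu=1$, then $C$ has a left inverse $C^+$. At each $t_k$, take $\hat z_{ij}=e^{A(T-t_k)}C^+y_{ij}(k)$ and $\gamma_k=1/(k+2)$. On $[t_k,t_{k+1})$, apply the sum over $a$ of the inputs (4). Then (13) holds for each coordinate, with gain $\gamma_k$ and additive term $O(\gamma_k^2)$. Since $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$, we get $\mathbb E|\zeta|_*^2\to0$ and $\sum_k\mathbb E\|\Delta\|^2<\infty$. The martingale arguments of Step 3 give a common limit along the $t_k$. By Lemma 2(i) with $\nu=1$, the motion between two samples is bounded by a constant times the size of the move, which tends to zero a.s. This completes the proof. ∎

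**Corollary 1.** Suppose that Assumptions 1–3 hold and $T-t_k\asymp k^{-\alpha}$ with $\alpha>0$. Call a goal *attainable* when case (a) of Theorem 1 occurs.

1. (G1) is attainable if $1/\alpha>2\kappa-2$, and not if $1/\alpha<2\kappa-2$. At equality, it is attainable if and only if every type with $r_a+\ell_a=\kappa$ has $r_a=1$.
2. (G2) is attainable if and only if $1/\alpha>2\kappa-1$.
3. (G3) is attainable if and only if $1/\alpha>2\kappa$.

For the schedule $t_k-t_{k-1}=6T/(\pi k)^2$ of [1], (G2) and (G3) are never attainable, and (G1) is attainable if and only if $\operatorname{rank}B=\operatorname{rank}C=n$.

**Proof:** There are $\asymp\delta_p^{-1/\alpha}$ samples before $T-\delta_p$. Thus $J_\ell(p)$ has order $\delta_p^{2\ell-1/\alpha}$, $p$ or $1$, according as $1/\alpha$ is greater than, equal to or less than $2\ell$. So $\mathsf T(0,\ell)$ is equivalent to $1/\alpha\ge2\ell$, and $\mathsf T(b,\ell)$ with $b\ge1$ is equivalent to $1/\alpha>2(b+\ell)$. The series in (S2) converges exactly when $1/\alpha>2(r_a+\ell_a)-1$. Finally, the schedule of [1] has $\alpha=1$, and $\kappa=1$ means that $B$ and $C$ both have rank $n$. ∎

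**Remark 1.** Corollary 1 does not contradict [1], where $\sigma=0$. It shows that for any $\sigma>0$ the schedule itself is an obstruction, which no filter can remove. For $\kappa=1$, that schedule lies exactly at the finite-energy threshold and fails. The exceptional null set in Theorem 1(b) cannot be avoided, since zero inputs succeed when the initial states already agree.

**Remark 2.** With $C=I$ one has $\kappa=\nu$. A chain of $n$ integrators measured at its far end has types $(r,n-r)$ and $\kappa=n$. The oscillator $\ddot x=-x+u$ has $\kappa=2$ with a position sensor and $\kappa=3$ with a velocity sensor, although $\nu=\mu=2$ in both cases.

**Remark 3.** Ignorance of the graph does not shift the thresholds because $m_p$ eventually exceeds $3/(1-\rho)$ for every graph, while each test leaves room for some slowly growing factor. The energy actually spent does depend on the graph. The lengths $h_s$ apply the inverse-square idea of [1] from both ends of a slot. The first stages need time to make large corrections, and the last stages need time to collect many samples.

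## IV. Application to Spacecraft Formation Flying

As in [1], let the position $\mathbf r_i\in\mathbb R^3$ of spacecraft $i$, relative to a circular reference orbit of frequency $n_r$, obey Hill's equations
$$\ddot{\mathbf r}_i=A_1\mathbf r_i+A_2\dot{\mathbf r}_i+f_i,\qquad A_1=\operatorname{diag}(3n_r^2,0,-n_r^2),\qquad A_2=\begin{pmatrix}0&2n_r&0\\-2n_r&0&0\\0&0&0\end{pmatrix},$$
where $f_i$ is the thrust acceleration. For known constant offsets $\mathbf h_i$, put $x_i=(\mathbf r_i-\mathbf h_i,\dot{\mathbf r}_i)$ and $u_i=f_i+A_1\mathbf h_i$. This gives (2) with
$$A=\begin{pmatrix}0&I_3\\A_1&A_2\end{pmatrix},\qquad B=\begin{pmatrix}0\\I_3\end{pmatrix}.$$
Goal (G1) is exact formation at time $T$. Goal (G3) adds that the thrust tends to its station-keeping value $-A_1\mathbf h_i$.

**Theorem 2.** Suppose that Assumptions 1–3 hold, with either $C=(I_3\ \ 0)$ or $C=I_6$. Let $S_p$ be the number of samples before $(1-2^{-p})T$, $p\ge1$. For both sensors:

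1. (G1) is attainable if and only if $\sum_p\exp(-\varepsilon4^{-p}S_p)<\infty$ for all $\varepsilon>0$.
2. (G2) is attainable if and only if $\sum_p8^p/S_p<\infty$.
3. (G3) is attainable if and only if $\sum_p\exp(-\varepsilon16^{-p}S_p)<\infty$ for all $\varepsilon>0$.

**Proof:** The position coordinates have type $(2,0)$, and the listed conditions are (S1)–(S3) for this type. The velocity coordinates have type $(1,1)$ for the first sensor and $(1,0)$ for the second. Since $J_0(p)\gtrsim J_1(p)\gtrsim\delta_p^2J_0(p)$, each condition for $(2,0)$ implies the corresponding condition for both of these types. Theorem 1 gives the result. ∎

Thus noisy relative velocity sensors do not enlarge the set of usable schedules.

**Example.** Take the six spacecraft of [1], which must form a regular hexagon at $T=200$ h, and add measurement noise as in (2). Let the gaps $t_k-t_{k-1}$ be proportional to $k^{-\beta}$ with $\beta>1$. Then $\alpha=\beta-1$ and $\kappa=2$, and Corollary 1 gives the following ranges.

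| Goal | Attainable exactly when |
|---|---|
| Exact formation | $\beta<3/2$ |
| Exact formation with finite energy | $\beta<4/3$ |
| Exact formation with thrust tending to its station-keeping value | $\beta<5/4$ |

With $\beta=2$, as in [1], every controller misses the exact formation a.s. from almost every initial state. With $\beta=6/5$, protocol (3)–(5) attains each of the three goals from relative positions alone.

Theorem 2 also resolves the critical scales. If $S_p\asymp4^p(\log p)^q$ for large $p$, exact formation is attainable if and only if $q>1$. If $S_p\asymp8^pp^q$, finite energy is attainable if and only if $q>1$.

## V. Conclusions

For controllable and observable linear agents with independent Gaussian errors in their relative outputs, this note has characterized the schedules with nonincreasing gaps that allow exact fixed-time consensus, alone, with finite energy, or with vanishing inputs. Whenever a test holds, one distributed protocol works on every fixed directed graph with a spanning tree. Whenever it fails, no controller works outside a null set of initial states. Like that of [1], the model allows infinitely many samples before the deadline, and it further assumes that their errors stay independent. Correlated errors, process noise, switching graphs and schedules without monotone gaps are not covered by the positive result and remain to be studied.
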